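# A Read–Write–Storage Law for Private Read Update Write (PRUW) with Blind Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum communication cost of private read update write (PRUW) when each of $N$ non-colluding databases stores a fraction $\mu$ of a model with $M$ submodels. We consider zero-error schemes that run indefinitely, read in a single round, and use *blind updates*, i.e., uploads generated only from the submodel index, the increment and private randomness. We prove that, as $M\to\infty$, the reading cost $C_R$ and writing cost $C_W$ of every such scheme, linear or not, satisfy
$$\frac1{C_R}+\frac1{C_W}+\frac1{N\mu}\le 1-\frac1N .$$
The total cost is therefore at least $\frac{4N\mu}{N\mu-\mu-1}$. We construct a scheme from vector bundles on curves that achieves this cost for all $\mu\in[\frac1{N-7},\frac12]$ when $N\ge9$, and at an explicit finite set of values of $\mu$ for every $N\ge4$.

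## I. Introduction

In federated submodel learning (FSL) [2], a user trains only the part of a model that is relevant to its data. Both the index of this submodel and the update carry information about that data. PRUW is the problem of downloading the submodel from a set of databases, and adding an update to it, while hiding both from each database.

The schemes in [3], [4] solve this problem at a normalized cost that does not grow with the number of submodels. Vithana and Ulukus [1], [5] limited each database to a fraction $\mu$ of the model size, and combined coded and divided storage into a hybrid mechanism. They also considered the curve
$$LB_c(\mu)=\frac{4N\mu}{N\mu-\mu-1},$$
which lower bounds the costs of their own constructions and meets them at isolated points. This leaves two questions: can a different scheme go below the curve, and can the curve be reached between those points? The optimality of the underlying ACSA-RW scheme was posed as an open problem by Jia and Jafar [3].

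The closest converse is that of Jia and Jia [6], who determine the read and update costs of coded storage with blind updates but without index privacy. They note that no complete converse is known for the private problem. For private reading alone, converses are given in [7] for MDS storage, in [8] for uncoded storage and in [9] for general storage. On the achievability side, [10] uses algebraic geometry codes for private retrieval over small fields, and [11] studies codes from vector bundles.

In this paper, we address both questions for blind updates and large $M$. We show that no scheme goes below $LB_c$, even with nonlinear, time-varying storage that mixes the submodels. We then achieve $LB_c$ on the interval $[\frac1{N-7},\frac12]$ and at further points, by making the coding parameters of [3] fractional without the loss caused by memory sharing.

The schemes in [1], [3]–[5] all use blind updates. However, the problem statement of [3] also permits uploads that depend directly on the downloaded answers. Our converse does not cover such schemes, or interactive ones such as oblivious RAM.

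## II. Problem Formulation

The model consists of submodels $W_1,\dots,W_M\in\mathbb F_q^L$. Logarithms are to base $q$, and all alphabets are finite. The content $S_n$ of database $n$ lies in a set $\mathcal S_n$ with $\log|\mathcal S_n|\le\mu ML$. (We measure storage by size, whereas [1] uses entropy.) The initial contents are a randomized encoding of the initial model.

At each time $t=1,2,\dots$, a user with index $\theta$ and fresh private randomness sends a query $Q_n$ to database $n$. It receives an answer $A_n\in\mathcal A_n$, which is a function of $(Q_n,S_n)$. It then computes an update $\Delta\in\mathbb F_q^L$ and sends $U_n\in\mathcal U_n$. Database $n$ replaces $S_n$ by a function of $(U_n,S_n)$. All functions are arbitrary and may depend on $t$.

*Blind updates:* $Q=Q_{1:N}$ is a function of $\theta$ and the user's randomness, and $U=U_{1:N}$ is a function of $\theta$, $\Delta$ and the user's randomness. The update $\Delta$ itself may depend on $W_\theta$ in any way.

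*Privacy and security:* For each $n$ and $t$, the distribution of $(S_n^{[0]},Q_n^{[1:t]},U_n^{[1:t]})$ is the same for all initial models and all sequences of indices and updates.

*Correctness:* At every time, the user recovers the current $W_\theta$ from $(\theta,Q,A_{1:N})$ without error. The writing phase adds $\Delta$ to $W_\theta$ and leaves the other submodels unchanged.

The costs are $C_R=\frac1L\sum_n\log|\mathcal A_n|$, $C_W=\frac1L\sum_n\log|\mathcal U_n|$ and $C_T=C_R+C_W$. Reading queries are free. A query that is reused for writing is counted as part of $U_n$. In [1], [3] and in our scheme, its size is independent of $L$, so this does not affect the cost as $L\to\infty$.

A triple $(\mu,C_R,C_W)$ is *achievable* if, for every $M$ and $\epsilon>0$, there is a scheme, for some $L$, whose three parameters exceed these by at most $\epsilon$. Let $C_T^*(\mu)$ be the infimum of the achievable total costs at storage $\mu$.

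## III. Main Result

All statements refer to the model of Section II.

**Theorem 1.** *Every triple achievable with blind updates satisfies*
$$\frac1{C_R}+\frac1{C_W}+\frac1{N\mu}\le1-\frac1N. \tag{1}$$

The triples that meet (1) with equality are
$$(\mu,C_R,C_W)=\Big(\frac1K,\frac Ny,\frac Nx\Big),\qquad K,x,y>0,\quad K+x+y=N-1. \tag{2}$$

**Theorem 2.** *The triple (2) is achievable in each of the following cases:*

*(a) $K\ge2$ and $x,y\ge3$ are real numbers;*

*(b) $K/\kappa$, $x/\kappa$ and $y/\kappa$ are integers for some real $\kappa\ge1$.*

Using $C_R+C_W\ge4/(C_R^{-1}+C_W^{-1})$ in Theorem 1, and taking $x=y$ in Theorem 2, gives the total cost.

**Corollary 1.** *With blind updates, $C_T^*(\mu)\ge LB_c(\mu)$ for all $\mu>\frac1{N-1}$. Equality holds for all $\mu\in[\frac1{N-7},\frac12]$ when $N\ge9$. It also holds at $\mu=\frac{k+2j}{k(N-1)}$ for all integers $k,j\ge1$ with $k+2j\le N-1$.*

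**Remark 1.** Without collusion or dropouts, ACSA-RW with private updates [3] achieves (2) for integers $K,x,y$. By Theorem 1, all these points are Pareto optimal among schemes with blind updates.

**Remark 2.** A basic point of the hybrid scheme in [1] that places each symbol in $r$ databases makes the left side of (1) equal to $1-\frac1r$. Since $LB_c$ is strictly convex, the hybrid scheme meets it only at $\mu=1/K$ with $K$ an integer and $N-K$ odd. It is optimal there, and strictly suboptimal at all other points of equality in Corollary 1.

**Remark 3.** We do not determine $C_T^*(\mu)$ at the remaining values of $\mu$. For $\mu\in[\frac12,1]$, rounding $(N-1)\mu$ down to an odd integer and taking $k=1$ gives $C_T^*(\mu)=(1+O(N^{-2}))LB_c(\mu)$.

## IV. Proposed Storage Mechanism

In this section, we prove Theorem 2. We keep the cross subspace alignment idea of [3]: data is stored at poles, and the index is hidden by random coefficients that create no new poles. The new ingredient is to use vector-valued functions with $\kappa m$ components, of which each database sees only $m$ linear combinations.

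### A. Choice of the Code

We work over the algebraic closure $\mathbb K$ of $\mathbb F_q$. The set of achievable triples is closed, so we may take $K,x,y$ rational.

- In case (a), let $\mathcal X$ be an elliptic curve, $k=\lfloor K\rfloor\ge2$ and $\kappa=K/k$. Then $1\le\kappa<\frac32$, so $x/\kappa,\ y/\kappa>2$.
- In case (b), let $\mathcal X=\mathbb P^1$ and $k=K/\kappa$.

For a vector bundle $F$ on $\mathcal X$, let $\chi(F)=h^0(F)-h^1(F)$ and $\sigma(F)=\chi(F)/\operatorname{rk}F$. The bundle is *semistable* if no subbundle has larger $\sigma$. We use the following known facts; see [14]–[16] for the first two and [17], [18] for the third.

**(F1)** Semistable bundles of a given rank and $\chi$ always exist on an elliptic curve, and exist on $\mathbb P^1$ when $\sigma$ is an integer. Duals and twists by line bundles preserve semistability. A semistable $F$ has $H^1(F)=0$ if $\sigma(F)>0$. If $\sigma(F)\ge1$, each of its subbundles $F'$ satisfies $h^0(F')\le\sigma(F)\operatorname{rk}F'$.

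**(F2)** Any finitely many bundles of equal rank and degree occur in one family over an irreducible base. Semistability is an open condition in families.

**(F3)** Let $\mathcal B$ be a linear space of maps $P\to P'$ between finite-dimensional $\mathbb K$-spaces, and let $\mathcal B(P_1)$ be the span of the images of a subspace $P_1$. If $\operatorname{codim}\mathcal B(P_1)\le\operatorname{codim}P_1$ for all $P_1\subseteq P$, then for some $e$, there is an $e\times e$ block matrix with blocks in $\mathcal B$ that maps $P^e$ onto $(P')^e$.

Fix distinct points $o_1,\dots,o_N\in\mathcal X$, and a positive integer $m$ such that $m'=\kappa m$ and $xm$ are integers.

**Lemma 1.** *There exist a bundle $E$ of rank $m'$ with $\chi(E)=(x+1)m$, and surjections $\pi_n:E|_{o_n}\to\mathbb K^m$, such that the sheaves $E_n=\ker(E\xrightarrow{\pi_n}\mathbb K^m)$ and $E_*=\bigcap_nE_n$ are semistable bundles with*
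$$\sigma(E_n)=x/\kappa,\qquad \sigma(E_*)=-k-y/\kappa .$$

**Proof:** For any $(E,\pi)$, we have $\chi(E_n)=xm$ and $\chi(E_*)=-(K+y)m$, which gives the values of $\sigma$.

Each of the $N+1$ semistability conditions can be met separately. Start from a semistable bundle of the required type, and enlarge it by allowing a simple pole along an $m$-dimensional subspace of the fiber at $o_n$ (at every $o_n$, for $E_*$). This is possible since $m\le m'$.

By (F2), the resulting $N+1$ bundles lie in one irreducible family. The pairs $(E,\pi)$ over this family form an irreducible variety, in which each condition defines a nonempty open set. These sets intersect. ∎

Let $\Omega$ be a finite set of points other than the $o_n$, and let $\mathcal Z$ be the set of its $k$-element subsets. For $Z\in\mathcal Z$, sections of $F(Z)$ may have simple poles on $Z$. The *polar part* of such a section is its image in $F(Z)/F$, a space of dimension $k\operatorname{rk}F$.

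**Lemma 2.** *Let $F$ be semistable of rank $m'$, with $\sigma=\sigma(F)>2$ in case (a) and $\sigma\ge1$ in case (b). Let $\epsilon>0$ be rational, and let $|\Omega|$ be large enough in terms of $\epsilon,\sigma,m',k$. For every sufficiently divisible $a$, put $b=(1+\epsilon)a|\mathcal Z|k/\sigma$. Then, for generic functions $g_{Z,i,\ell}\in H^0(\mathcal O(Z))$, the map*
$$H^0(F)^b\to\bigoplus_{Z\in\mathcal Z}\bigoplus_{i=1}^aF(Z)/F,\qquad (f_\ell)\mapsto\Big(\sum_\ell g_{Z,i,\ell}f_\ell\Big)_{Z,i} \tag{3}$$
*is surjective.*

**Proof:** For a subspace $D\subseteq H^0(F)$, let $D_Z$ be the span of the polar parts of $gf$, over $g\in H^0(\mathcal O(Z))$ and $f\in D$.

Suppose that $D$ generically spans a subbundle $F'$ of rank $r$. By (F1), $\dim D\le\sigma r$. The wedge of $r$ generically independent sections of $D$ has $\deg F'\le\sigma m'$ zeros. Hence the values of $D$ at a point $p$ satisfy
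$$\dim D|_p\ge\dim D/\sigma\quad\text{for all but at most }\sigma m'\text{ points }p. \tag{4}$$

Let $Z=\{p_1,\dots,p_k\}$. On $\mathbb P^1$, there is a function whose only pole is a simple pole at $p_i$, so $\dim D_Z=\sum_i\dim D|_{p_i}$. On an elliptic curve, for each $i\ge2$ there is a function with simple poles exactly at $p_1$ and $p_i$. Therefore
$$\dim D_Z\ge\dim D|_{\{p_1,p_2\}}+\sum_{i\ge3}\dim D|_{p_i}.$$
For the first term, apply (4) to $D$, and then to the sections of $D$ that vanish at $p_1$, viewed in $F(-p_1)$. Outside the exceptional points, the sections vanishing at both $p_1$ and $p_2$ have dimension at most
$$\Big(1-\frac1\sigma\Big)\Big(1-\frac1{\sigma-1}\Big)\dim D=\Big(1-\frac2\sigma\Big)\dim D .$$

Thus, on either curve, $\dim D_Z\ge\frac k\sigma\dim D$ for all but an $O(1/|\Omega|)$ fraction of the sets $Z$, uniformly in $D$. Since $h^0(F)=\sigma m'$, for large $|\Omega|$ every proper subspace $D$ satisfies
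$$\frac1{|\mathcal Z|}\sum_Z\operatorname{codim}D_Z\le(1+\epsilon)\frac k\sigma\operatorname{codim}D. \tag{5}$$
For $D=H^0(F)$, both sides of (5) are zero. Indeed, $F$ is globally generated, and in case (a) we have $H^1(F(-p_1-p_2))=0$.

Now take any $a$ for which $b$ is an integer, and let $\mathcal B$ be the space of all maps (3). Given $P_1\subseteq H^0(F)^b$, let $D$ be the span of the coordinates of its elements. Then $\operatorname{codim}P_1\ge b\operatorname{codim}D$ and $\mathcal B(P_1)=\bigoplus_ZD_Z^a$. By (5) and (F3), a surjective map exists after multiplying $a$ and $b$ by some $e$. Direct sums give all further multiples, and surjectivity is an open condition. ∎

### B. Proposed PRUW Scheme

Let $\Gamma$ be the group of degree zero line bundle classes generated by differences of points of $\Omega$. It is finite, since the curve and these points are defined over a finite field. Fix a line bundle in each class.

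A *cell* is a triple $c=(\eta_c,Z_c,i)$ with $\eta_c\in\Gamma$, $Z_c\in\mathcal Z$ and $1\le i\le a$. Its *writing type* is $\eta_c$. Its *reading type* $\xi_c$ is the class of $\eta_c(Z_c)$. There are $|\Gamma|$ types of each kind, and each type contains exactly $a$ cells for each $Z$. We fix isomorphisms $\eta_c(Z_c)\cong\xi_c$ and trivializations at the $o_n$. The known scalars that these introduce at each database are suppressed.

Choose $\Omega$ and $a$ so that Lemma 2 applies to the finitely many bundles used below. All chosen objects are defined over one finite extension of $\mathbb F_q$. We run the scheme over that field, whose symbols are vectors over $\mathbb F_q$.

*Storage.* In one subpacket, each cell holds $km'=Km$ symbols of each submodel. For submodel $j$, choose
$$s_{c,j}\in H^0(E\otimes\eta_c(Z_c))$$
independently and uniformly, subject to its polar part being these symbols. Database $n$ stores the $m$ symbols $\pi_ns_{c,j}$.

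Since $H^1(E_n\otimes\eta_c)=0$, every polar part occurs, and $\pi_n$ maps $H^0(E\otimes\eta_c)$ onto its $m$-dimensional target. Hence the initial content of each database is uniform for every model.

*Reading phase.* For each reading type $\xi$, let $F=\omega\otimes(E_*\otimes\xi)^\vee$, where $\omega$ is the canonical bundle. It is semistable with $\sigma(F)=y/\kappa$. Lemma 2 gives functions $g'_{c,\ell}$ for the cells of this type, with $\ell\le b'=(1+\epsilon)a|\mathcal Z|K/y$.

The user draws independent uniform scalars $z'_{c,j,\ell}$ and sends database $n$ the coefficients
$$z'_{c,j,\ell}+\mathbf 1[j=\theta]\,g'_{c,\ell}(o_n).$$
For each $\ell$, the database combines its stored vectors with these coefficients. Its answer is $\pi_nv_\ell$, where
$$v_\ell=\sum_{c,j}z'_{c,j,\ell}s_{c,j}+\sum_cg'_{c,\ell}s_{c,\theta}$$
is a rational section of $E\otimes\xi$ with poles only in $\Omega$.

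For $\lambda_\ell\in H^0(F)$, the residue of the differential $\langle\lambda_\ell,v_\ell\rangle$ at $o_n$ depends only on $\pi_nv_\ell$. By the residue theorem, the user can therefore compute
$$\sum_c\sum_{p\in Z_c}\operatorname{res}_p\Big\langle\sum_\ell g'_{c,\ell}\lambda_\ell,\ s_{c,\theta}\Big\rangle .$$
By Lemma 2, the polar parts of $\sum_\ell g'_{c,\ell}\lambda_\ell$ can be prescribed independently for all cells. The user thus obtains the values on $Z_c$ of each $s_{c,\theta}$, as a section of $E\otimes\xi$. These are its polar part relative to $E\otimes\eta_c$, i.e., the required symbols.

*Writing phase.* For each writing type $\eta$, Lemma 2 gives functions $g_{c,\ell}$, with $\ell\le b=(1+\epsilon)a|\mathcal Z|K/x$, that work for all $N$ bundles $E_n\otimes\eta$ at once.

The user chooses $(f_\ell)\in H^0(E\otimes\eta)^b$ uniformly, subject to the polar part of $\sum_\ell g_{c,\ell}f_\ell$ being the update of cell $c$, for every cell of this type. It sends database $n$ the vectors $\pi_nf_\ell$ and the coefficients
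$$z_{c,j,\ell}+\mathbf 1[j=\theta]\,g_{c,\ell}(o_n),$$
with fresh uniform $z_{c,j,\ell}$. The database adds the corresponding combination to $\pi_ns_{c,j}$. This replaces $s_{c,j}$ by
$$s_{c,j}+\sum_\ell z_{c,j,\ell}f_\ell+\mathbf 1[j=\theta]\sum_\ell g_{c,\ell}f_\ell .$$
The middle term has no poles, so the update is correct.

*Privacy.* The coefficients seen by one database are uniform. Any value of $(\pi_nf_\ell)_\ell$ lifts to $H^0(E\otimes\eta)^b$. By Lemma 2, the lift can be corrected by an element of $H^0(E_n\otimes\eta)^b$ to produce any update, without changing that value. Hence the user's constraints are solvable, and $(\pi_nf_\ell)_\ell$ is uniform for every update. The entire view of each database is therefore uniform.

*Costs.* A subpacket has $L_0=a|\Gamma||\mathcal Z|Km$ symbols per submodel, and each database stores $ML_0/K$ symbols of it. The download is $N|\Gamma|b'm=(1+\epsilon)NL_0/y$. Apart from the coefficients, the upload is $N|\Gamma|bm=(1+\epsilon)NL_0/x$.

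We use the same coefficients for all subpackets, with independent choices of $(f_\ell)$. The normalized cost of the coefficients then vanishes as $L\to\infty$, which proves Theorem 2.

## V. Lower Bound on the Costs

In this section, we prove Theorem 1. The notation is independent of Section IV. It suffices to consider schemes with parameters at most $(\mu,C_R,C_W)$ and $M\to\infty$. Correctness implies $C_R,C_W,N\mu\ge1$. Fix a multiple $d$ of $N$. The term $o(1)$ refers to $M\to\infty$ with $d$ fixed, uniformly in $L$.

We will associate two numbers $\bar f$ and $\bar g$ with a scheme. For the scheme of Section IV, they correspond to the rate of the storage noise and the rate of the whole storage code. We will show that the three gaps in the sequence $\frac1N,\bar f,\bar g,1$ are asymptotically at least $\frac1{C_W}$, $\frac1{N\mu}$ and $\frac1{C_R}$.

### A. Preliminary Lemmas

Call a tuple $T=(T_1,\dots,T_N)$, or its distribution, *$\rho$-spread* if
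$$I(T;V)\ge\rho\sum_nI(T_n;V)$$
for every finite random variable $V$ jointly distributed with $T$. This is the diagonal of the hypercontractivity ribbon [12]. Every tuple is $0$-spread. Taking $V=T$ shows that only constants are $\rho$-spread for $\rho>1$. The next lemma is known, and we include its short proof.

**Lemma 3.** *Being $\rho$-spread is preserved by (i) applying a function to each coordinate, (ii) pairing two independent tuples coordinatewise, and (iii) limits of distributions.*

**Proof:** For (i), generate $V$ from the image of $T$ and use data processing. For (ii),
$$I(T,T';V)=I(T;V)+I(T';V,T)\ge\rho\sum_n[I(T_n;V)+I(T'_n;V,T)]\ge\rho\sum_nI(T_n,T_n';V).$$
For (iii), fix the channel from $T$ to $V$ and use continuity. ∎

Let $\psi$ be a continuous, concave, nonnegative function of the distribution of $T$ that vanishes at point masses. Write $\psi(Y)=\mathbb E\,\psi(P_{T|Y})$.

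**Lemma 4.** *There are random variables $Y_0,\dots,Y_{d+1}$, each a function of the next, such that $Y_0$ is constant, $Y_{d+1}$ determines $T$, and*
$$I(T;Y_{l+1}|Y_l)\le\tfrac{l+1}d\sum_nI(T_n;Y_{l+1}|Y_l)+\psi(Y_l)-\psi(Y_{l+1}). \tag{6}$$
*Given each value of $Y_l$, the tuple $T$ is $\frac ld$-spread. Moreover, for $l\ge1$ and every $V$,*
$$I(T;V|Y_l)\ge\psi(Y_l)-\psi(Y_l,V). \tag{7}$$

**Proof:** Let $\Phi_l=H(T)-\frac ld\sum_nH(T_n)-\psi$, as a function of the distribution of $T$. To construct $Y_l$, split each conditional distribution given $Y_{l-1}$ into a finite mixture that maximizes the average of $\Phi_l$. The maximum exists by Carathéodory's theorem and compactness.

Comparison with the trivial mixture gives (6). No further splitting of any component increases the average, so for each value of $Y_l$, and hence on average,
$$I(T;V|Y_l)\ge\tfrac ld\sum_nI(T_n;V|Y_l)+\psi(Y_l)-\psi(Y_l,V).$$
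Both the sum and the difference of the $\psi$ terms are nonnegative. This gives the spread property and (7). Finally, $\Phi_{d+1}\le0$, with equality only at point masses, so $Y_{d+1}$ determines $T$. ∎

A *profile* is a sequence $f_0,\dots,f_{d+1}\in[0,1]$ with $f_0=1$ and $f_{d+1}=0$. Put $\bar f=\frac1d\sum_{i=1}^df_i$.

**Lemma 5.** *Let $f,g$ be profiles, $c\ge1$ and $\epsilon\ge0$. Let $\nu_{kl}\ge0$, $0\le k,l\le d$, have sum at most $c$. If for all $0\le i,j\le d+1$,*
$$f_i-g_j\le\sum_{k\ge i,\ l<j}\frac{(l-k)^+}d\,\nu_{kl}+\epsilon, \tag{8}$$
*then $\bar g-\bar f\ge\frac1c-\frac c{4d^2}-4\epsilon$.*

**Proof:** Extend the profiles by $1$ on the left and $0$ on the right. Then (8) holds for all integers $i,j$. Let $h=\lceil2d/c\rceil\le2d$, and sum (8) over $i=-h,\dots,d$ with $j=i+h$. There are at most $4d$ terms, and the left sides sum to $h-d(\bar g-\bar f)$.

A pair $(k,l)$ appears at most $(h-(l-k))^+$ times, and $(l-k)^+(h-(l-k))^+\le h^2/4$. Therefore
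$$\bar g-\bar f\ge\frac hd-\frac{ch^2}{4d^2}-4\epsilon=\frac1c-\frac c4\Big(\frac hd-\frac2c\Big)^2-4\epsilon .$$
The claim follows from $|h/d-2/c|\le1/d$. ∎

### B. Reduction to Group Actions

The next lemma relies on the updates being blind: an upload that is possible for $(\theta,\Delta)$ must act correctly on every reachable state.

**Lemma 6.** *Without increasing the storage or the costs, we may assume that the reading and writing protocols do not depend on time, that they are correct on a nonempty set $\mathcal V$ of joint states closed under writing, and that each possible message to database $n$ permutes $\mathcal S_n$. The distributions of $Q_n$ and $U_n$ still do not depend on $(\theta,\Delta)$.*

**Proof:** Let $\mathcal V_t$ be the set of pairs (joint state, model) that are reachable at time $t$. By reading correctness, the state determines the model within $\mathcal V_t$. By finiteness, $\mathcal V_{t_1}=\mathcal V_{t_2}$ for some $t_1<t_2$.

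Use the protocols of time $t_1+1$. After each write, let the databases apply fixed possible uploads with $\Delta=0$ for times $t_1+2,\dots,t_2$. This needs no communication, and gives a time-invariant scheme on $\mathcal V_{t_1}$.

The possible uploads now generate a finite semigroup of tuples of maps $\tau_n:\mathcal S_n\to\mathcal S_n$. Choose an element $e$ that minimizes $\sum_n|e_n(\mathcal S_n)|$. Replacing $e$ by a power, we may assume $e^2=e$. This element adds a fixed vector to the model, and the vector is zero since $e^2=e$.

For any $\tau$ in the semigroup, the image of $e_n\tau_ne_n$ lies in $e_n(\mathcal S_n)$, and equals it by minimality. So $e_n\tau_n$ permutes $e_n(\mathcal S_n)$. Restrict to these state sets, take $\mathcal V=e(\mathcal V_{t_1})$, and let database $n$ apply $e_n$ after every write. ∎

We now identify $U_n$ with its permutation. Let $G_n$ be the group generated by its possible values. For a nonempty set $B$ of indices, let $\mathcal G_B\le\prod_nG_n$ be generated by the possible uploads with $\theta\in B$. This group preserves $\mathcal V$ and the submodels outside $B$. By privacy, it projects onto each $G_n$.

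For $0\le i\le d+1$, let $\mathcal H_i^B$ be the subgroup generated by the supports of all $\frac id$-spread distributions on $\mathcal G_B$ whose support contains the identity. Let $\mathcal H^B_{i,n}$ be its projection to $G_n$. These groups decrease with $i$ and increase with $B$. Also, $\mathcal H_0^B=\mathcal G_B$, and $\mathcal H^B_{d+1}$ is trivial. The next proof adapts the convolution argument for Brascamp–Lieb inequalities on finite groups [13].

**Lemma 7.** *The uniform distribution on $\mathcal H^B_i$ is $\frac id$-spread. Every $\frac id$-spread distribution on $\mathcal G_B$ is supported on one coset of $\mathcal H_i^B$. Each $\mathcal H^B_{i,n}$ is normal in $G_n$.*

**Proof:** Finitely many of the defining distributions suffice to generate $\mathcal H_i^B$. The support of their convolution contains the identity and generates $\mathcal H_i^B$, so its convolution powers converge to the uniform distribution. Lemma 3 gives the first claim.

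Translations and conjugations act coordinatewise, so they preserve the spread property. This gives the second claim and the normality of $\mathcal H_i^B$ in $\mathcal G_B$. Projecting onto $G_n$ gives the third claim. ∎

Let $[U_n]_i^B$ be the coset of $U_n$ modulo $\mathcal H_{i,n}^B$. By privacy, the quantity
$$\Psi(B)=\sum_{i=0}^{d+1}\sum_nH([U_n]_i^B)\le(d+2)C_WL$$
does not depend on which submodel is written. Start from $B=\{1\}$, and keep adding an index as long as doing so lowers $\Psi$ by more than $L/\sqrt M$. The process stops with $|B|\le1+(d+2)C_W\sqrt M$.

Fix this $B$. Let $\mathcal C$ be its complement and $M'=|\mathcal C|=(1-o(1))M$. Since $[U_n]_i^B$ determines $[U_n]_i^{B\cup\{\theta\}}$, the stopping rule gives
$$\sum_nH\big([U_n]_i^B\,\big|\,[U_n]_i^{B\cup\{\theta\}}\big)\le L/\sqrt M\qquad\text{for all }\theta\in\mathcal C\text{ and all }i. \tag{9}$$
We drop the superscript $B$ from now on.

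We next define a random state $S\in\mathcal V$. Start from a fixed state in $\mathcal V$. For each $\theta\in\mathcal C$, apply an independent upload $U^\theta$ with a uniform update $\Delta_\theta$. Then apply an independent uniform element $\gamma\in\mathcal G_B$. The distribution of $S$ is invariant under $\mathcal G_B$, and the submodels $W_{\mathcal C}$ held by $S$ are uniform.

Let $O_i$ be the orbit of $S$ under $\mathcal H_i$. Let $\Pi_{n,i}$ be the orbit of $S_n$ under $\mathcal H_{i,n}$, and put $\Pi_i=(\Pi_{1,i},\dots,\Pi_{N,i})$. These variables have three properties:

- They become finer as $i$ grows. Each $\Pi_{n,0}$ is constant, and $O_{d+1}$ and $\Pi_{d+1}$ are equivalent to $S$.
- $O_i$ determines $\Pi_i$ and $W_{\mathcal C}$.
- Given $O_i$, the state $S$ is the image of a fixed state under a uniform element of $\mathcal H_i$. Hence it is $\frac id$-spread, and $S_n$ is uniform on $\Pi_{n,i}$.

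Finally, let $t=\lceil M^{1/3}\rceil$, and let $Y_0,\dots,Y_{d+1}$ be given by Lemma 4 with
$$T=S,\qquad\psi=t^2\sum_nH(A_n|Q_n),$$
where the query is independent of the state. By privacy, $\psi$ does not depend on the index being read, and neither does
$$r_l=\sum_nI(A_n;Y_{l+1}|Q_n,Y_l).$$
Note that $\sum_lr_l\le C_RL$ and $\psi(Y_l)-\psi(Y_{l+1})=t^2r_l$. We define the two profiles
$$f_i=\frac{H(W_{\mathcal C}|\Pi_i)}{M'L},\qquad g_j=\frac{H(W_{\mathcal C}|Y_j)}{M'L}.$$

### C. The Three Inequalities

**Lemma 8 (writing).** $\bar f-\frac1N\ge\frac1{C_W}-O(\frac1d)-o(1)$.

**Proof:** Fix $\theta\in\mathcal C$, and write $U=U^\theta$ and $\Delta=\Delta_\theta$. Apply Lemma 4 to $U$ with $\psi=0$, and generate the resulting variables $P_l$ from $U$ alone. Put $w_l^\theta=\sum_nI(U_n;P_{l+1}|P_l)$, so that $\sum_lw_l^\theta\le C_WL$.

Since $U_n$ is independent of $\Delta$, for every $n$ we have
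$$I(U;P_j|\Delta)\ge I(U_n;P_j|\Delta)\ge I(U_n;P_j).$$
Averaging over $n$ and using (6),
$$I(\Delta;P_j)=I(U;P_j)-I(U;P_j|\Delta)\le\sum_{l<j}\Big(\frac{l+1}d-\frac1N\Big)w_l^\theta. \tag{10}$$

Given $P_j$, the upload is $\frac jd$-spread on $\mathcal G_{B\cup\{\theta\}}$. By Lemma 7, $P_j$ determines each $[U_n]_j^{B\cup\{\theta\}}$. Writing $[U]_j=([U_n]_j)_n$, we get $H([U]_j|P_j)\le L/\sqrt M$ from (9). Hence
$$H(\Delta|[U]_j)\ge L-I(\Delta;P_j)-L/\sqrt M. \tag{11}$$

By normality, $\Pi_j$ is a function of $\gamma$ and the cosets $[U^\theta]_j$, $\theta\in\mathcal C$. By independence,
$$H(W_{\mathcal C}|\Pi_j)\ge\sum_{\theta\in\mathcal C}H(\Delta_\theta|[U^\theta]_j).$$
Let $w_l=\sum_\theta w_l^\theta/(M'L)$. Then (10) and (11) give
$$1-f_j\le\sum_{l<j}\frac{(l-d/N)^+}d\,w_l+\frac{C_W}d+\frac1{\sqrt M}.$$
Apply Lemma 5 to the profiles $\mathbf 1[i\le d/N]$ and $f$, with $c=C_W$, $\nu_{d/N,\,l}=w_l$, and all other $\nu_{kl}$ equal to zero. ∎

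**Lemma 9 (storage).** $\bar g-\bar f\ge\frac1{N\mu}-O(\frac1d)-o(1)$.

**Proof:** For $0\le k,l\le d$, let
$$s_{kl}=\sum_nI(\Pi_{n,k+1};Y_{l+1}|\Pi_{n,k},Y_l).$$
By the chain rule, $\sum_{k,l}s_{kl}=\sum_nH(S_n)\le N\mu ML$.

Inequality (6) gives the first bound below. The second holds because $\Pi_i$ is a coordinatewise function of $S$, which is $\frac ld$-spread given $Y_l$:
$$I(S;Y_{l+1}|Y_l)\le\tfrac{l+1}d\sum_ks_{kl}+t^2r_l,\qquad I(\Pi_i;Y_{l+1}|Y_l)\ge\tfrac ld\sum_{k<i}s_{kl}.$$
Subtracting and summing over $l<j$,
$$I(S;Y_j|\Pi_i)\le\sum_{k\ge i,\ l<j}\frac ld\,s_{kl}+\frac{N\mu ML}d+t^2C_RL. \tag{12}$$

In the other direction, the properties of the orbits give
$$\begin{aligned}I(S;Y_j|W_{\mathcal C},\Pi_i)&\ge I(S;Y_j|O_i)=\sum_{k\ge i}I(O_{k+1};Y_j|O_k)\\&\ge\sum_{k\ge i}I(\Pi_{k+1};Y_j|O_k)\\&\ge\sum_{k\ge i}\frac kd\sum_nI(\Pi_{n,k+1};Y_j|O_k)\\&\ge\sum_{k\ge i}\frac kd\sum_nI(\Pi_{n,k+1};Y_j|\Pi_{n,k})=\sum_{k\ge i,\ l<j}\frac kd\,s_{kl}.\end{aligned} \tag{13}$$
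The third line uses the spread property given $O_k$. The last inequality holds because $O_k$ determines $\Pi_{n,k}$ and $H(\Pi_{n,k+1}|O_k)=H(\Pi_{n,k+1}|\Pi_{n,k})$.

The left sides of (12) and (13) differ by
$$I(W_{\mathcal C};Y_j|\Pi_i)\ge H(W_{\mathcal C}|\Pi_i)-H(W_{\mathcal C}|Y_j).$$
Since $t^2=o(M)$, it follows that (8) holds with $\nu_{kl}=s_{kl}/(M'L)$ and $\epsilon=N\mu/d+o(1)$. Apply Lemma 5 with $c=N\mu M/M'$. ∎

**Lemma 10 (reading).** $1-\bar g\ge\frac1{C_R}-O(\frac1d)-o(1)$.

**Proof:** Fix $\theta$. Let $Q$ be a query for $\theta$, independent of $(S,Y_{d+1})$, and let $A$ be the tuple of answers. Put $\beta_l=I(A;Y_{l+1}|Q,W_\theta,Y_l)$. We claim that
$$\beta_l\ge\frac ld\,r_l-\frac{(1+C_R)L}t,\qquad0\le l\le d. \tag{14}$$

This is trivial for $l=0$. For $l\ge1$, read $W_\theta$ from $S$ with $t$ independent queries $Q^{(i)}$, and let $A^{(i)}$ be the answers. Generate $V^{(i)}$ from $(A^{(i)},Q^{(i)},Y_l)$ by an independent use of the channel $P_{Y_{l+1}|A,Q,Y_l}$. Put $R_i=(Q^{(i)},V^{(i)})$.

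The $R_i$ are independent and identically distributed given $(S,Y_l)$, and $(Q^{(i)},A^{(i)})$ determines $W_\theta$. Therefore
$$I(S;R_{1:t}|Y_l)\le L+t\,I(S;R_1|W_\theta,Y_l)=L+t\beta_l. \tag{15}$$

For each database,
$$\begin{aligned}I(S_n;R_i|R_{<i},Y_l)&\ge I(A_n^{(i)};V^{(i)}|Q^{(i)},R_{<i},Y_l)\\&\ge I(A_n^{(i)};V^{(i)}|Q^{(i)},Y_l)-I(A_n^{(i)};R_{<i}|Q^{(i)},Y_l).\end{aligned}$$
Summed over $n$, the first term on the last line equals $r_l$. By (7), the second sums to at most $t^{-2}I(S;R_{<i}|Y_l)\le C_RL/t$. Since $S$ is $\frac ld$-spread given $Y_l$,
$$I(S;R_{1:t}|Y_l)\ge\tfrac ld\,(t\,r_l-C_RL).$$
Together with (15), this proves (14).

Since $(Q,A)$ determines $W_\theta$,
$$H(W_\theta|Y_i)=H(A|Q,Y_i)-H(A|Q,W_\theta,Y_i)\le\sum_{k\ge i}(r_k-\beta_k).$$
Using (14) and summing over $\theta\in\mathcal C$,
$$g_i\le\sum_{k\ge i}\frac{d-k}d\cdot\frac{r_k}L+o(1).$$
Apply Lemma 5 to the profiles $g$ and $\mathbf 1[j\le d]$, with $c=C_R$, $\nu_{kd}=r_k/L$, and all other $\nu_{kl}$ equal to zero. ∎

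Adding the inequalities of Lemmas 8–10 gives
$$1-\frac1N\ge\frac1{C_W}+\frac1{N\mu}+\frac1{C_R}-O\Big(\frac1d\Big)-o(1).$$
Letting $M\to\infty$ and then $d\to\infty$ proves Theorem 1.

## VI. A Specific Example

Consider $N=8$ and $\mu=0.7$, for which the hybrid scheme in [1] has total cost $6.16$. We use two points from Theorem 2(b).

1. For $(K,x,y)=\frac75(1,2,2)$, take $m=5$ and $m'=7$. A cell contains $7$ data symbols and $19$ noise symbols, and each database stores $5$ coded symbols of it. This gives $\mu=\frac57$ and $C_T=\frac{40}7$.
2. For $(K,x,y)=\frac73(1,1,1)$, we get $\mu=\frac37$ and $C_T=\frac{48}7$.

Both points are optimal by Theorem 1. Storing $95\%$ of each submodel with the first and $5\%$ with the second gives $\mu=0.7$ at total cost $\frac{202}{35}$. Together with Corollary 1, this yields
$$5.743<\frac{224}{39}\le C_T^*(0.7)\le\frac{202}{35}<5.772 .$$
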